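# Forgetting the Pre-Image: "Draw and Discard" Learning Has Critical Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A "Draw and Discard" server keeps $k$ instances of a model, has each client update a random one, and forgets which one it sent. We ask how much privacy this forgetting buys against an observer of the entire update stream. For a pool at equilibrium, the answer depends sharply on the number $d$ of weights. At any fixed $\epsilon$ below the local budget, the optimal $\delta$ is $k^{-\lambda_0+o(1)}$ for $d=1$, is $(\log k)^{-2+o(1)}$ for $d=2$, and stays bounded away from zero for $d\ge3$. Here $\lambda_0\approx0.888$ is the eigenvalue that governs the boundary of super-Brownian motion. In the two low dimensions we determine the exponents of the privacy curve all the way down to $\epsilon=0$. In high dimension, a nearest-neighbor search recovers the forgotten instance with exponentially small error, however large $k$ is.

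## I. Introduction

In the "Draw and Discard" machine learning framework (DDML) of Pihur et al. [1], a client receives one of $k$ model instances, called the *pre-image*. It adds a gradient step and noise, and the result overwrites a random instance. The server does not record the pre-image. The authors regard this as a main source of privacy, since a returned model says little until its pre-image is subtracted. They expect that many instances will be plausible candidates, and leave this intuition for future work.

We ask: **how many weights can a model have before an update gives away its own pre-image?** The variance-stabilization theorem of [1] says that the pool has width of order $\sqrt k$, in units of the noise. So $k$ instances share a volume of order $k^{d/2}$, which points to a transition at $d=2$. This count does not determine the privacy guarantee, because privacy fails at the rare instances that have few neighbors.

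We work in the setting of that theorem, where the other clients' updates are independent and have mean zero. Let $\delta_k(\epsilon)$ be the optimal $\delta$ against an observer who sees every pool and every returned model. We prove the following.

1. *One weight:* $\delta_k(\epsilon)=k^{-\lambda_0+o(1)}(\epsilon+k^{-1/4})^{1-4\lambda_0}$. In particular, the observer's best distinguishing advantage is $k^{-1/4+o(1)}$.
2. *Two weights:* $\delta_k(\epsilon)=(\log k)^{-2+o(1)}(\epsilon+(\log k)^{-1/2})^{-3}$.
3. *Three or more weights:* $\delta_k(\epsilon)$ does not tend to zero. With Laplace noise and zero background gradients, it is exponentially close in $d$ to the local guarantee, for every $k$.
4. *Spam:* $\delta_k(0)$ is also the exact fraction of updates that an attacker must replace to cancel the clients' gradients undetectably.

Section II reviews related work. Section III establishes the local structure of the pool. Section IV models the adversary and proves the main result, Theorem 2. Section V treats large models and spam, and Section VI discusses limitations.

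## II. Related Work

Two output densities $p_0,p_1$ satisfy the $(\epsilon,\delta)$ differential privacy inequalities exactly when
$$\delta\ \ge\ \max_{i\in\{0,1\}}\int(p_i-e^\epsilon p_{1-i})_+ .$$
The right side, as a function of $\epsilon$, is their privacy profile [2].

**Privacy amplification:** Shuffling [3, 4] hides the sender of a message, and amplification by iteration [5] hides intermediate models. Our observer sees both. The amplification arguments in [1] concern weaker adversaries, who cannot compare the pools before and after an update. Against our observer, the only earlier guarantee we know is the local one.

**Population models:** The DDML pool is Moran's model of a wandering population [6, 7], whose continuum limit was studied by Dawson and Hochberg [8]. For critical branching random walk, where families evolve independently, Lalley and Zheng [9] showed that typical local occupation is logarithmic in dimension two and bounded above it. Bai, Chen and Lin [10] give recent refinements in the plane.

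Mueller, Mytnik and Perkins [11] discovered $\lambda_0$ in the boundary of one-dimensional super-Brownian motion; see also [12]. Ferté et al. [13] found the same exponent in the clusters of critical branching Brownian motion. We take from [11] the idea of differentiating a Laplace functional to obtain a killed Ornstein–Uhlenbeck operator. Our Lemma 4 has a continuum relative in the improved regularity near the zero set in [14].

To reach a privacy statement, we need rare-event estimates for a finite pool of fixed size. We also need to control the difference of two output densities on those rare events.

**Cited facts:** We use the following from [15] and [11, Theorem 2.3 and Proposition 3.4]. The equation
$$\tfrac12F''+\tfrac12zF'+F-\tfrac12F^2=0$$
has a unique positive even solution with $z^2F(z)\to0$, and $F(z)=O(|z|e^{-z^2/2})$ at infinity. Let $\mathcal A=\frac12\partial_z^2-\frac12z\partial_z$, acting on $L^2$ of the standard Gaussian law. For continuous $\tilde F\ge0$ vanishing at infinity, $\mathcal A-\tilde F$ has a simple top eigenvalue with a positive eigenfunction. The top eigenvalue of $\mathcal A-F$ is denoted $-\lambda_0$, and
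$$\tfrac12<\lambda_0<1 .$$
The value $\lambda_0\approx0.8882$ is a numerical estimate of Zhu, reported in [12]. Our proofs do not use it.

## III. The Draw and Discard Pool

### A. Setting

Fix $d\ge1$. Let $\varphi$ be the noise density on $\mathbb R^d$, with independent standard Laplace or standard Gaussian coordinates. The pool is $X_1,\dots,X_k\in\mathbb R^d$. Each step chooses independent uniform indices $a,b$ and sets
$$X_b\leftarrow X_a+\xi .$$
The increments $\xi$ are i.i.d. Each is $\varphi$-noise plus an independent bounded gradient step of mean zero. This models converged training with negligible contraction.

Traced backwards, two ancestral lines merge with probability $2/k^2$ per step. Hence the pool, up to a common translation, has a unique stationary law. After $n$ steps from any start, it is within $k(1-2/k^2)^n$ of that law in total variation. We always use the stationary pool. We let steps occur at Poisson rate $k$, which does not change its law.

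Write $P\psi(x)=\mathbb E\psi(x+\xi)$ and $P_s=e^{s(P-1)}$. For a location $y\in\mathbb R^d$, put
$$Z(\psi)=\sum_a\psi(X_a-y),\qquad \langle Y\rangle=\frac1k\,\mathbb E\int Y\,dy .$$
Thus $\langle Z(\psi)\rangle=\int\psi$. We write $Z_t$ when the time matters.

Fix a probability density $f(x)\propto(\ell+|x|)^{-d-4}$, with $\ell\ge1$ large enough that $f\le\frac12$. It satisfies $f(x+z)\le(1+|z|)^{d+4}f(x)$. The *crowding* at $y$ is $S=Z(f)$. Define a probability measure on pairs (pool, $y$) by
$$\Pi(E)=\langle S\,1_E\rangle .$$
Under $\Pi$, the point $y$ is a uniformly chosen instance plus $f$-noise. We use the parameters
$$(G,\kappa)=(\sqrt k,\,2\lambda_0)\ \text{ if } d=1,\qquad (G,\kappa)=(\log k,\,2)\ \text{ if } d=2,\qquad L=\log^2G .$$

Throughout this section $k$ is large. Constants $c,C>0$ may depend on $d$, the law of $\xi$ and fixed test functions. They do not depend on $k$ or on the parameter $\theta$ below. A sum of $n$ increments, with any signs, has density at most $Cn^{-d/2}$, because this holds for the noise alone.

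**Lemma 1.** *For $a\ne b$, the difference $X_a-X_b$ is distributed as $\pm\xi_1\pm\dots\pm\xi_\nu$, where $\nu\ge1$ is geometric with mean $k$. Consequently $\mathbb E|X_a-X_b|^2\le Ck$. For $d\le2$ and $\psi,\psi'\ge0$,*
$$\langle Z(\psi)Z(\psi')\rangle\le\Big(\|\psi'\|_\infty+CG\int\psi'\Big)\int\psi .\tag{1}$$

*Proof.* Follow the two lines backwards. Whenever one of their slots is overwritten, that line collects an increment and joins the other with probability $1/k$. This gives the representation, with independent fair signs. The density of the difference is therefore at most
$$\frac Ck\sum_{n\ge1}n^{-d/2}(1-1/k)^{n-1}\le \frac{CG}k .$$
Separating the diagonal and off-diagonal terms gives (1). ∎

### B. Dual Equations

Fix $\theta>0$ and a function $0\le h_0\le Cf$ with positive integral. Let
$$\partial_su=(1-u)Pu-u,\qquad u_0=\min(1,\theta f),$$
$$\partial_sh=(1-u)Ph-h-hPu .$$
The first equation is the generating-function equation of a critical branching random walk, and $0\le u\le1$. The second is its linearization.

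Both obey a comparison principle. If $v$ is a bounded supersolution of the first, then $e=u-v$ satisfies $\partial_se\le(1-u)Pe-e-ePv$. Gronwall's inequality for $\sup e_+$ shows that $u\le v$ persists. The same argument applies to $h$, and to subsolutions $v$, for which the inequality is needed only where $v>0$.

Comparison gives $h\ge0$, $u_{r+s}\le P_su_r$, $h_{r+s}\le P_sh_r$, and
$$u_s\le\bar u(s):=\min\{(1+s)^{-1},\ C\theta(1+s)^{-d/2}\}.\tag{2}$$
With $J(s)=\int_0^s\bar u$, it also gives
$$u_s\ge e^{-J(s)}P_su_0,\qquad h_s\ge e^{-2J(s)}P_{s-J(s)}h_0.\tag{3}$$
Multiplying $u$ by a constant at least one gives a supersolution, so $u_s(x+z)\le(1+|z|)^{d+4}u_s(x)$. Hence
$$cu_s\le Pu_s\le Cu_s,\qquad \|u_s\|_\infty\le C\int u_s.\tag{4}$$
The masses $U(s)=\int u_s$ and $H(s)=\int h_s$ decrease, with
$$U'=-\int uPu\ge-\|u\|_\infty U,\qquad H'=-\int(uPh+hPu)\ge-2\|u\|_\infty H.\tag{5}$$

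**Lemma 2.** *Let $d\le2$. Uniformly in $1/G\le\theta\le L$, both $H(k)$ and $\frac1k\int_0^kH$ equal $(\theta G)^{-\kappa}G^{o(1)}$. For $s\ge\sqrt k$, we have $U(s)\le C/\sqrt s$ if $d=1$, and $\|u_s\|_\infty=o(1/s)$ if $d=2$.*

*If $d\ge3$ and $\theta\ge1$ is fixed, then $H(k)\ge c\theta^{-4}$ and $\|u_s\|_\infty=o(1/s)$.*

Intuitively, $H(s)$ measures the chance that an instance is not crowded by relatives that split from it in the last $s$ units of time.

*Proof.* For $d\ge3$, use (2), (5) and $J(\infty)\le C+2\log\theta$.

**Dimension one: the shape of $u$.** Put
$$z=\frac{x}{\sqrt{s\operatorname{Var}\xi}},\qquad V=\frac F2,\qquad w=(1+z^2)^{-2},\qquad \mathcal L=\tfrac12\partial_z^2+\tfrac12z\partial_z+1 .$$
Then $\mathcal LV=V^2$, and $\mathcal Lw/w\to-1$ at infinity. The identity $(e^{z^2/2}F')'=e^{z^2/2}F(F-2)$ and the equation for $F$ show that $V$ and its first three derivatives are $O(w)$.

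Given $\eta\in(0,\frac12)$, choose $\beta\in(0,\eta)$ small enough that $\eta V^2-\beta\mathcal Lw\ge\gamma w$ for some $\gamma>0$. Set $W_\pm=V\pm\beta w$. Then
$$\mathcal LW_+-(1+\eta)W_+^2\le-\gamma w\quad\text{everywhere},$$
$$\mathcal LW_--(1-\eta)W_-^2\ge\gamma w\quad\text{on the bounded set }\{W_->0\}.$$
For $v=\alpha(s)W_\pm(z)/s$, Taylor expansion gives
$$\frac{s^2}{\alpha}\big[\partial_sv-(1-v)Pv+v\big]=\frac{s\alpha'}{\alpha}W_\pm-\mathcal LW_\pm+\alpha W_\pm\big(W_\pm+O(s^{-1/2})w\big)+O(s^{-1/2})w .$$
So there are $s_1,\gamma'>0$, depending on $\eta$, with the following property for $s\ge s_1$ and $|s\alpha'/\alpha|\le\gamma'$. With $W_+$ and $\alpha\ge1+\eta$, the function $v$ is a supersolution. With $W_-$ and $0<\alpha\le1-\eta$, it is a subsolution. Large $\alpha$ causes no difficulty, since $W_+\ge\beta w$ makes its coefficient positive.

Start the supersolution at $s_1$ with $\alpha=C_\eta(2+\theta)$. It dominates $u_{s_1}\le\theta P_{s_1}f$. Let $\alpha$ decrease like $s^{-\gamma'}$ until it equals $1+\eta$, which happens by time $(2+\theta)^{C_\eta}$. This already proves $U(s)\le C/\sqrt s$ for $s\ge\sqrt k$.

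For the subsolution, monotonicity in $\theta$ lets us assume $\theta\le1$. Start at $s_*=\max(s_1,\theta^{-2})$. Since $J(s_*)\le C_\eta$, (3) and the local limit theorem give $u_{s_*}\ge c_\eta/s_*$ on $\{W_->0\}$. We can thus start $\alpha$ at a positive constant and raise it to $1-\eta$ by time $C_\eta s_*$. Together, the two barriers give
$$|s\,u_s(x)-V(z)|\le C\eta\qquad\text{for } s\ge s_0:=\theta^{-2}(\log k)^{C_\eta}.\tag{6}$$
We take $C_\eta$ large enough that $s_0\to\infty$.

**Dimension one: the mass of $h$.** For a test function $\chi$, let $I(s)=\int h_s(x)\chi(z)\,dx$. With $P^*$ the adjoint of $P$,
$$I'=\int h_s\big[P^*((1-u)\chi)-\chi-\chi Pu+\partial_s\chi\big].$$
Suppose $\chi$ has at most quadratic growth and bounded third derivative. Then $s$ times the bracket equals
$$\mathcal A\chi+O(s^{-1/2})-s\big(P^*(u\chi)+\chi Pu\big).\tag{7}$$
The subtracted term is nonnegative if $\chi\ge0$. By (6), for $s\ge s_0$ it equals $F\chi+O(\eta)+o(1)$ on compact sets of $z$.

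For the upper bound, fix $0<\lambda<\lambda_0$. Approximate $F$ uniformly by a smooth, even, compactly supported $0\le\tilde F\le F$, so that the top eigenvalue $-\tilde\lambda$ of $\mathcal A-\tilde F$ has $\lambda<\tilde\lambda<1$. Let $\chi$ be its positive eigenfunction.

Outside a compact set, $\chi$ solves Hermite's equation and is a multiple of $e^{z^2/4}D_{2\tilde\lambda}(|z|)$, where $D$ is the parabolic cylinder function. Thus $\chi\sim c|z|^{2\tilde\lambda}$, $\inf\chi>0$, and $\chi'''$ is bounded. For small $\eta$, (7) is at most $-\lambda\chi$. Also $I(s_0)\le C_\lambda$, since $h_{s_0}\le CP_{s_0}f$. Therefore
$$H(s)\le C_\lambda(s_0/s)^\lambda\quad\text{for all }s>0.$$

For the lower bound, fix $\lambda>\lambda_0$. By the variational formula, for large $R$ the top Dirichlet eigenvalue $-\lambda_R$ of $\mathcal A-F$ on $[-R,R]$ has $\lambda_R<\lambda$. Its positive eigenfunction $\psi$ has $\psi'(\pm R)\ne0$. For small $\tau>0$, the function $\chi=\psi+\tau\psi^2$ satisfies
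$$(\mathcal A-F+\lambda)\chi=(\lambda-\lambda_R)\psi+\tau\psi'^2+O(\tau\psi^2)\ge c_\lambda>0\quad\text{on }[-R,R].$$
Extend $\chi$ smoothly, with compact support and $\chi\le0$ outside $[-R,R]$. Use $\chi_+$ as the test function.

For $|z|<R$, the bracket for $\chi_+$ is at least that for $\chi$, which is at least $-\lambda\chi/s$ when $\eta$ is small. For $|z|>R$, it is nonnegative. Hence $I'\ge-\lambda I/s$ for $s\ge s_0$. Since $J(s_0)=O(\log\log k)$, (3) and the central limit theorem give $I(s_0)\ge k^{-o(1)}$. So
$$H(k)\ge k^{-o(1)}\min\{1,(s_0/k)^\lambda\}.$$
Let $\lambda\to\lambda_0$ in both bounds. This proves the claim for $H(k)$, and for its time average because $\lambda_0<1$.

**Dimension two.** Here limits are taken as $\log s/\log(2+\theta)\to\infty$. Since $\xi$ has mean zero,
$$\int|x|^2u_s\le C\theta+C\int_0^sU,\qquad \int|x|^2h_s\le C+C\int_0^sH.\tag{8}$$

We first show $U(s)\to0$. By (2) and (5), $(1+s)U(s)$ is nondecreasing. While $U(s)\ge\eta$ and $s\ge2+\theta$, (8) therefore gives $\int|x|^2u_s\le C_\eta U(s)\,s\log s$. Half the mass of $u_s$ then lies in a disc of area $C_\eta s\log s$. By (4) and Cauchy–Schwarz,
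$$(1/U)'\ge c_\eta/(s\log s).$$
So $U$ falls below $\eta$ by time $(2+\theta)^{C_\eta}$. Using (4) again,
$$\|u_s\|_\infty\le\|P_{s/2}u_{s/2}\|_\infty\le CU(s/2)/s=o(1/s).\tag{9}$$

By (5), $sU'/U$ and $sH'/H$ now tend to zero. Both exceed $-\frac12$ after some time $s_1=(2+\theta)^C$. Before that time, each mass falls by a factor of at most $(1+s_1)^2$. Since $U(0)\ge\min(\theta,1)$, it follows from (8) that for $s\ge s_1^6$ the densities $u_s/U(s)$ and $h_s/H(s)$ have second moments at most $Cs$.

Rescale these densities by $\sqrt s$. We claim that both converge in $L^1$ to the centered Gaussian density $\Gamma$ with the covariance of $\xi$. For fixed small $\alpha$, we have $u_s\le P_{(1-\alpha)s}u_{\alpha s}$, and the ratio of the two masses tends to one. By the moment bound and the central limit theorem in total variation, the right side, normalized and rescaled, is within $C\sqrt\alpha+o(1)$ of $\Gamma$. Let $\alpha\to0$. The proof for $h$ is identical, and the convergence carries over to $Pu$ and $Ph$.

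By (9), the rescaled densities of $u$ and $Pu$ are bounded. With $\sigma=\int\Gamma^2$, (5) becomes
$$(1/U)'=\frac{\sigma+o(1)}s,\qquad \frac{H'}H=(2+o(1))\frac{U'}U .$$
Take $s_0=\exp\sqrt{\log G}$. Then $U(s_0)=\theta G^{o(1)}$ and $H(s_0)=G^{o(1)}$. Integrating from $s_0$ gives, for $\sqrt k\le s\le k$,
$$U(s_0)/U(s)=\theta G^{1+o(1)},\qquad H(s)=(\theta G)^{-2}G^{o(1)}.$$
Times below $\sqrt k$ contribute only $O(k^{-1/2})$ to the average. ∎

### C. Crowding

We now transfer Lemma 2 to the pool. Define
$$\Phi=\Big\langle\sum_ah_0(X_a-y)\prod_{b\ne a}\big(1-\theta f(X_b-y)\big)_+\Big\rangle .$$

**Lemma 3.** *For $\theta$ as in Lemma 2 and large $k$,*
$$cH(k)-\frac Ck\ \le\ \Phi\ \le\ \frac Ck\int_0^kH .$$

The fixed size of the pool changes the branching identity by one explicit term. That term costs only a constant factor, even on rare events.

*Proof.* Fix a horizon $T$ and let $s=T-t$. Abbreviate $u^a=u_s(X_a(t)-y)$, and likewise $h^a$. Put
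$$M_t=\prod_a(1-u^a),\qquad N_t=\sum_ah^a\prod_{b\ne a}(1-u^b),$$
and let $A=Z_t(Pu_s)$ and $B=Z_t(u_s/(1-u_s))$. The steps of the pool give $M$ the drift
$$\frac Mk\sum_{a,b}\Big[\frac{1-(Pu)^a}{1-u^b}-1\Big]=M\Big(B-A-\frac{AB}k\Big).$$
The time dependence of $u$ adds $M(A-B)$. Thus
$$\text{the drift of } M \text{ is } -MAB/k\le0.\tag{10}$$
Differentiating this identity in the direction $h$ shows that $k$ times the drift of $N$ is
$$Z(Ph)\sum_bu^b\prod_{j\ne b}(1-u^j)\;+\;AN\;-\;A\sum_{a\ne b}h^au^b\prod_{j\ne a,b}(1-u^j).\tag{11}$$
Each product is at most $e^{2-Z(u)}$, and $A\le CZ(u)$ by (4). So (11) is at most $CZ(h+Ph)$ in absolute value. For $n(t)=\langle N_t\rangle$, this gives
$$|n'(t)|\le CH(s)/k.\tag{12}$$
Since $n(T)=\Phi$ and $n(0)\le H(T)$, taking $T=k$ proves the upper bound.

For the lower bound, take $T=k/\Lambda$ with $\Lambda$ a large constant. For $s\ge1$ we have $u\le\frac12$, so $N=Z(\tilde h)M$ with $\tilde h=h/(1-u)\le2h$. By (11) and $Z(u)\le-\log M$,
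$$n'\ge-\frac Ck\big\langle Z(\tilde h)\,M(1-\log M)^2\big\rangle\ge-\frac Ck\,n\Big(1+\log\frac{2H(s)}n\Big)^2 .$$
The last step is Jensen's inequality for the concave function $m(1-\log m)^2$ on $(0,1]$.

Let $r(t)=\log(2H(T)/n(t))$. By (2) and (5), $H(s)\le H(T)\big(\frac{1+T}{1+s}\big)^2$. Hence
$$r'\le\frac Ck\Big(r^2+1+\log^2\frac{1+T}{1+s}\Big).\tag{13}$$
At time zero, $N\ge Z(h_T)e^{-2Z(u_T)}$, and Jensen's inequality gives
$$r(0)\le\log2+2\langle Z(h_T)Z(u_T)\rangle/H(T)\le C_1\sqrt\Lambda .$$
For $d=1$, this uses (1) and $U(T)\le C/\sqrt T$. For $d\ge2$, it uses $Z(u_T)\le k\|u_T\|_\infty=o(1)$.

While $r$ lies between $C_1\sqrt\Lambda$ and $2C_1\sqrt\Lambda$, (13) lets it increase by at most a constant independent of $\Lambda$. For large $\Lambda$ it cannot cross this interval. So $n(T-1)\ge cH(T)\ge cH(k)$. By (12), the last unit of time costs at most $C/k$. ∎

**Theorem 1.** *For $d\le2$, uniformly in $1\le R\le G$,*
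$$\Pi(S\le R)=(R/G)^\kappa\,G^{o(1)} .$$

*Proof.* Take $h_0=f$. With $\theta=1/R$, every product in $\Phi$ is at least $e^{-2}$ on $\{S\le R\}$. So $\Pi(S\le R)\le e^2\Phi$.

With $\theta=L/R$, every product is at most $e^{-L/2}$ on $\{S>R\}$. So $\Phi\le\Pi(S\le R)+e^{-L/2}$.

Apply Lemmas 2 and 3. The term $C/k$ is negligible, which for $d=1$ uses $\lambda_0<1$. ∎

### D. Square-Root Cancellation

The next lemma says that fluctuations of the pool are controlled by the local crowding, even where that crowding is unusually low.

**Lemma 4.** *Let $d\le2$, and fix $\psi$ with $|\psi|\le Cf$ and $\int\psi=0$. For large $k$,*
$$\Pi\big(|Z(\psi)|>L^2\sqrt{1+S}\big)\le G^{-5}.$$

*Proof.* We first show
$$(P_s\psi)^2\le C(1+s)^{-1-d/2}P_sf.\tag{14}$$
For this we may assume $|\psi|\le f$. The squared Hellinger distance between a sum of $n$ increments and its translate by $z$ is at most $C|z|^2/n$, as one sees by translating each noise term by $z/n$. By convexity, the squared Hellinger distance between $P^n(f+\psi)$ and $P^nf$ is at most $C/n$. Their ratio is at most $2$, so $\int(P^n\psi)^2/P^nf\le C/n$. By Cauchy–Schwarz,
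$$(P^{m+n}\psi)^2\le P^m\Big[\frac{(P^n\psi)^2}{P^nf}\Big]\,P^{m+n}f\le Cm^{-d/2}n^{-1}P^{m+n}f .$$
Taking $m$ and $n$ nearly equal gives $(P^n\psi)^2\le C(1+n)^{-1-d/2}P^nf$, which is trivial for $n\le1$. Averaging over a Poisson number of increments, with Cauchy–Schwarz again, proves (14).

Now fix $y$, run the pool for time $k$, and write $m_s=Z_{k-s}(P_sf)$ and $S=m_0$. The martingale $Z_t(P_{k-t}\psi)$ has bounded jumps. By (14), its initial value is $O(k\cdot k^{-(1+d)/2})=O(1)$. Since $Pf\le Cf$, its predictable quadratic variation satisfies
$$Q\le C\int_0^k(1+s)^{-1-d/2}m_s\,ds .$$

For a given $s$, take $\theta=(1+s)^{-1/2}$. Then $J(s)\le C$, so $u_s\ge c\theta P_sf$ by (3). The supermartingale property (10) and $1-\theta f\ge e^{-2\theta f}$ give
$$\mathbb E\exp\big((1+s)^{-1/2}(cm_s-2S)\big)\le1 .$$
Average the exponents over $s\in[0,k]$ with weights $(1+s)^{-(1+d)/2}$, whose total is at most $CL$. Jensen's and Markov's inequalities give $Q\le C(S+L^2)$, except with probability $e^{-L}$.

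Freedman's inequality says that a martingale with bounded jumps moves by at least $x$ while $Q\le v$ with probability at most $2\exp(-cx^2/(v+x))$. We always have $Q\le Ck$, so we may take a union bound over dyadic $v\in[1,Ck]$. Except with probability $Ce^{-L}\log k$,
$$|Z_k(\psi)|\le C\sqrt{L(S+L^2)}\le L^2\sqrt{1+S}.$$

It remains to pass to $\Pi$. Translate the pool so that $X_1(0)=0$. Each ancestral line collects a Poisson number of increments, with mean $k$, by time $k$. By Lemma 1, the $\Pi$-means of $|y|^2$ and $S$ are therefore at most $Ck$ and $CG$. Outside $\Pi$-probability $CG^{-6}$, we have $|y|^2\le kG^6$ and $S\le G^7$. In that region, the bad event has $\Pi$-probability at most
$$Ck^{-1}G^7(kG^6)^{d/2}e^{-L}\log k=o(G^{-5}).\qquad∎$$

## IV. Privacy of the Forgotten Pre-Image

### A. Adversary Modeling

A target client participates once. Its gradient step is one of two fixed vectors $g_0\ne g_1$. We compare two adversaries.

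**Channel Listener:** sees the pre-image and the returned model, as in [1]. Its profile is the local one, $\delta_1(\epsilon)$. For Laplace noise, $\delta_1(\epsilon)>0$ exactly when $\epsilon<\epsilon_0:=\|g_0-g_1\|_1$. For Gaussian noise it is always positive.

**Stream Observer:** sees every pool, every returned model and its sender, and even the data and draws of all other clients. It does not see the target's draw. This models a curious server that keeps its promise to forget.

Let $\varphi_i(x)=\varphi(x+g_i)$ and $S_i=Z(\varphi_i)$. Given the pool, the target's message has density $S_i/k$ at $y$. The past does not depend on $i$. Given the pool and this message, neither does the future. The Stream Observer's profile is therefore exactly
$$\delta_k(\epsilon)=\max_{i}\big\langle(S_i-e^\epsilon S_{1-i})_+\big\rangle .\tag{15}$$

**Theorem 2.** *Fix $\epsilon_*>0$ with $\delta_1(\epsilon_*)>0$. If $d\le2$, then as $k\to\infty$, uniformly in $0\le\epsilon\le\epsilon_*$,*
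$$\delta_k(\epsilon)=G^{-\kappa+o(1)}\big(\epsilon+G^{-1/2}\big)^{1-2\kappa}.$$
*If $d\ge3$, then $\liminf_{k\to\infty}\delta_k(\epsilon_*)>0$.*

The table shows the two ends of the curve.

| Weights | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Advantage $\delta_k(0)$ | $k^{-1/4+o(1)}$ | $(\log k)^{-1/2+o(1)}$ | $\Theta(1)$ |
| $\delta_k(\epsilon_*)$ | $k^{-\lambda_0+o(1)}$ | $(\log k)^{-2+o(1)}$ | $\Theta(1)$ |

The intuition is that a message landing at crowding $S$ has privacy loss about $S^{-1/2}$. The loss exceeds $\epsilon$ when $S\lesssim\epsilon^{-2}$, so $\delta_k(\epsilon)$ is about $\epsilon\,\Pi(S\le\epsilon^{-2})$. The next three subsections prove the theorem. Constants may now depend on $g_0$, $g_1$ and $\epsilon_*$.

### B. Upper Bound

Let $d\le2$. Apply Lemma 4 to $\varphi_0-f$ and $\varphi_1-f$. The integrand in (15) is at most $CS$, so the exceptional events contribute $O(G^{-5})$.

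Elsewhere, $|S_i-S|\le L^2\sqrt{1+S}$ for both $i$. The integrand is then at most $\min(CS,\,2L^2\sqrt{1+S})$. It vanishes when $S>R:=CL^4/\epsilon^2$, where $R=\infty$ if $\epsilon=0$. Sum over dyadic $r\ge1$, using Theorem 1 for $r\le G$ and the bound $1$ for $r>G$:
$$\delta_k(\epsilon)\le CG^{-5}+CL^2\sum_{r\le2R}r^{-1/2}\,\Pi(S\le r)\le G^{-\kappa+o(1)}\min(R,G)^{\kappa-1/2}.$$
This is the claimed upper bound.

### C. Lower Bound at Fixed $\epsilon$

Let $d$ be arbitrary. After exchanging the hypotheses if needed, $\psi=\varphi_0-e^{\epsilon_*}\varphi_1$ is at least some $2\tau>0$ on a bounded set $K$ of positive measure. Also $\psi\ge-C_0f$ everywhere. Choose $0<\tau'<\min(\tau/C_0,\inf_Kf)$.

Call an index $a$ *isolated* if $X_a-y\in K$ and $\sum_{b\ne a}f(X_b-y)\le\tau'$. At most one index is isolated, and if one is, then $Z(\psi)\ge\tau$. Take $h_0=1_K$. For a non-isolated index that contributes to $\Phi$, the product is at most $e^{-\theta\tau'}$. Thus
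$$\delta_k(\epsilon_*)\ge\tau\big(\Phi-|K|e^{-\theta\tau'}\big).$$

For $d\le2$, take $\theta=L$. Lemmas 2 and 3 give $\delta_k(\epsilon_*)\ge G^{-\kappa-o(1)}$. For $d\ge3$, they give $\Phi\ge c\theta^{-4}-C/k$, and a large fixed $\theta$ proves the claim.

### D. Lower Bound at Small $\epsilon$

Let $d\le2$ and $\epsilon=G^{-\beta}$, with $\beta\in(0,\frac12]$ fixed. Fix $\eta\in(0,\beta)$, put $R=G^{2\beta-\eta}$, and let $K$ now be the unit ball. By Theorem 1, and Lemma 4 applied to $1_K-|K|f$, the event
$$E=\{G^\eta<S\le R,\ \ Z(1_K)\ge cS\}$$
has $\Pi(E)\ge(R/G)^\kappa G^{-o(1)}$.

Fix a pool and location in $E$, and run the pool for one more unit of time. Primes denote the new values. Call an index $a$ with $X_a-y\in K$ *successful* if slot $a$ is drawn to overwrite a different slot, and neither slot takes part in any other step during this time. Each such index succeeds with probability at least $e^{-4}/2$. The number of successes is at most $Z(1_K)$, so it exceeds $cS$ with probability at least some $c_1>0$.

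Condition on such a schedule and on all increments except the successful ones. Then $S_0'-S_1'$ is a constant plus at least $cS$ independent terms $(\varphi_0-\varphi_1)(X_a-y+\xi_a)$. The function $\varphi_0-\varphi_1$ takes both signs, and $\xi$ has a positive continuous density. So each term exceeds $c$ with probability at least $c$, and is below $-c$ with probability at least $c$.

By the Kolmogorov–Rogozin inequality, a sum of $n$ such terms lies in a given interval of length $x$ with probability at most $C(1+x)/\sqrt n$. Hence $|S_0'-S_1'|\ge c\sqrt S$ with conditional probability at least $\frac12$.

Also $\mathbb ES'=Z(P_1f)\le CS$. By Markov's inequality, with probability at least $c_1/4$ we have both $|S_0'-S_1'|\ge c\sqrt S$ and $S'\le CS$. Since $\epsilon\sqrt S\le G^{-\eta/2}$, on this event
$$\sum_i(S_i'-e^\epsilon S_{1-i}')_+\ge|S_0'-S_1'|-C\epsilon S'\ge c\sqrt S .$$
By stationarity,
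$$\delta_k(\epsilon)\ge c\langle\sqrt S\,1_E\rangle\ge cR^{-1/2}\,\Pi(E)\ge G^{-\kappa-o(1)}R^{\kappa-1/2}.$$
Letting $\eta\to0$ gives the claim at $\epsilon=G^{-\beta}$.

Finally, $\delta_k$ is nonincreasing. An arbitrarily fine finite grid of values of $\beta$, together with Section IV-C, gives the bound uniformly on $[0,\epsilon_*]$. This completes the proof of Theorem 2. ∎

## V. Applications

### A. Models With Many Weights

For large $d$ there is an explicit attack that works for every $k$.

**Theorem 3.** *Suppose the noise is Laplace, the other clients have zero gradients, and $d\ge4$. Put*
$$e_d=(8/9)^d+43\,(22/27)^{d-4}.$$
*If a client with gradient step $g$ returns $Y$, then the instance nearest to $Y-g$ in $\ell_1$ is its pre-image, except with probability at most $e_d$. Consequently, for all $k$ and $\epsilon\ge0$,*
$$\delta_1(\epsilon)-(1+e^{\epsilon+\epsilon_0})\,e_d\ \le\ \delta_k(\epsilon)\ \le\ \delta_1(\epsilon).$$

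*Proof.* An instance at displacement $W$ from the pre-image is at least as near with probability at most
$$\int\sqrt{\varphi(x)\varphi(x+W)}\,dx=\prod_{j=1}^d\big(1+\tfrac12|W_j|\big)e^{-|W_j|/2}.$$
Let $\rho_n$ be the mean of one factor when $W_j$ is a sum of $n$ standard Laplace variables. In Lemma 1, $(k-1)\Pr(\nu=n)\le1$. The total error is therefore at most $\sum_{n\ge1}\rho_n^d$.

Fourier inversion gives
$$\rho_n=\frac4\pi\int_{\mathbb R}(1+4t^2)^{-2}(1+t^2)^{-n}\,dt .$$
So $\rho_n$ decreases, with $\rho_1=8/9$ and $\rho_2=22/27$. Dropping the first factor of the integrand gives $\rho_n\le4/\sqrt{\pi(n-1)}$. Hence $\sum_{n\ge2}\rho_n^4<43$, and the error is at most $e_d$.

The observer runs this search with $g=g_0$ and then applies the Channel Listener's optimal test. The search fails with probability at most $e_d$ under $g_0$, and at most $e^{\epsilon_0}e_d$ under $g_1$. This proves the lower bound on $\delta_k$. The upper bound follows by revealing the pre-image. ∎

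The phishing model in [1] has 387 weights. For that size, $e_d<2\cdot10^{-20}$.

### B. Undetectable Spam

Suppose every honest client has the same gradient step $g\ne0$, and the pool starts from the zero-gradient equilibrium. An attacker sees the pool and each returned model, and may replace the latter. Its goal is to give the stream exactly the law of zero-gradient training. No test of the stream could then distinguish the attack from honest convergence.

**Corollary 1.** *The least expected fraction of updates the attacker must replace is $\delta_k(0)$, computed with $g_0=0$, $g_1=g$ and zero background gradients.*

*Proof.* Given the history, the honest message has density $S_1/k$, and the delivered message must have density $S_0/k$. They differ with probability at least their total variation distance, and a maximal coupling attains this. Under such an attack the pool remains at equilibrium, so the expected distance is $\delta_k(0)$. ∎

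For a one-weight pool, a fraction $k^{-1/4+o(1)}$ therefore suffices. A server that remembered pre-images would force the constant fraction $\delta_1(0)$.

## VI. Discussion

Our lower bounds apply to differential privacy in its usual worst-case sense, since zero gradients are one possible choice of the other clients' data. The upper bounds for $d\le2$ require the equilibrium setting of Section III-A. We do not claim them for model-dependent gradients or for delayed updates.

The $o(1)$ terms in Theorem 2 are not quantified, so that theorem gives no numerical guarantee at $k=20$. Theorem 3 holds for every $k$. Our lower bounds also do not exclude amplification against weaker adversaries who see only occasional snapshots.

The results matter for the feature-level view of privacy taken in [1]. Each coordinate of the pool, viewed alone, is a one-weight pool and enjoys polynomial amplification. However, all coordinates share one draw, and together they reveal it. The privacy gained by forgetting the pre-image therefore cannot be analyzed one feature at a time.

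## VII. Conclusions

Against an observer of the update stream, enlarging a "Draw and Discard" pool drives $\delta$ to zero only for models with one or two weights. With one weight, the rate is set by sparse regions of the pool and equals the boundary exponent of super-Brownian motion. With hundreds of weights, the returned model identifies its pre-image, and protection against this observer must come from the client's own noise.
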